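# A Short Proof of Local Linear Convergence of Gradient Descent for Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider gradient descent with a fixed step-size for factoring a rank-$r$ matrix as $V=WH$, with inner dimension $r$. The main theorem of Slavin's thesis (2019, Theorem 6) gives explicit conditions on the step-size, and on an initial point near a solution, under which the residual tends to zero at a linear rate. Its proof carries seven bounds through a simultaneous induction and discards all terms of second order in the step-size.

We derive the theorem from two scalar inequalities. The proof is elementary, discards no terms, and uses only part of the original hypotheses. It also gives a variant, with different constants, for matrices close to rank $r$.

# 1 Introduction

## 1.1 The Problem

Given $V\in\mathbb R^{m\times n}$, we seek $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$ minimizing $f(W,H)=\frac12\|V-WH\|_F^2$. Gradient descent with step-size $\alpha$ is the iteration

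$$W_{k+1}=W_k+\alpha(V-W_kH_k)H_k^T,\qquad H_{k+1}=H_k+\alpha W_k^T(V-W_kH_k).\tag{1.1}$$

For $V$ of rank $r$, Slavin [9, Theorem 6] gives an explicit region of initial points, and a range of step-sizes, for which (1.1) converges linearly. Our goal is a short proof for that whole region and range.

## 1.2 Motivation

The theorem says more than that some neighbourhood of a solution is attracting. Its region is described in the spectral norm, with constants independent of $m$, $n$ and $r$. The factors may be unbalanced, and the step-size may approach the stability limit when the factors are large.

The difficulty is that the components of $W$ and $H$ outside the singular subspaces of $V$ keep feeding error into the residual inside those subspaces. We observe that *this error can be large only in directions where the residual is strongly contracted*. Consequently the larger of the two errors, suitably scaled, never increases. Its decrease, together with the decay of the outside components, bounds the distance that the factors travel.

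## 1.3 Related Work

The closest work is [9], from which we take the decomposition of the iterates. That proof follows seven matrix quantities, including two pseudoinverses whose updates are expanded to first order in $\alpha$, and also bounds four auxiliary series. We use none of its estimates.

Ye and Du [10] use the same decomposition, in the block coordinates adopted here, to prove convergence from a small random start. Their local phase is an induction on three conditions, and requires nearly balanced factors and a small step-size. Ma, Li and Chi [6] treat matrix sensing from a balanced spectral initialization. Zhang and Peyré [11] obtain global convergence from conservation laws, under a condition that forces $r\ge\min(m,n)$.

A general route to local linear convergence is the Polyak–Łojasiewicz inequality; see Rebjock and Boumal [8] and Josz and Ouyang [5]. Their results give a neighbourhood of unspecified size. Chatterjee [2] gives an explicit criterion of this type, but we show in Section 4.1 that it does not cover Slavin's region.

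Three devices in our proof are borrowed. Trapping iterates by summing their step lengths goes back to Łojasiewicz; see [1, 2, 7]. Controlling a spectrum by staying near the initial point is standard for wide neural networks [3]. Using a maximum of two quantities as a Lyapunov function is familiar from small-gain theorems [4]. Our contribution is the directional estimate (4.5) and the short argument it permits.

## 1.4 Organization

Section 2 fixes notation. Section 3 states Slavin's conditions and writes the iteration in blocks. Section 4 contains the proof and two brief extensions, and Section 5 concludes.

# 2 Background

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean length of a vector. Beyond the usual norm inequalities, we need two facts. First, $\|A\|$ is the maximum of $x^TAy$ over unit vectors $x,y$. Second, replacing $A$ by $A'$ changes its largest and smallest singular values by at most $\|A-A'\|$ (Weyl's inequality).

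# 3 Problem Formulation

## 3.1 Defining the Constants

Let $V=W^*H^*$, where $W^*\in\mathbb R^{m\times r}$ and $H^*\in\mathbb R^{r\times n}$ have rank $r$. As in [9], write

$$W_k=W^*R_k+L_k,\qquad H_k=S_kH^*+M_k,\qquad W^{*T}L_k=0,\qquad M_kH^{*T}=0,$$

and put $P_k=W^*(I-R_kS_k)H^*$. The matrices $W^*R_0$ and $S_0H^*$ are assumed to have rank $r$. Let $r_0,s_0$ be their norms, and let $1/q_0,1/t_0$ be their smallest singular values. Put $l_1=\|L_0\|$, $m_1=\|M_0\|$, and

$$a=r_0+1,\qquad b=s_0+1,\qquad \kappa=\frac1{q_0+1},\qquad \tau=\frac1{t_0+1},\qquad N=ab\,(l_1^2+m_1^2).$$

Then $0<\kappa,\tau<1$, and

$$a-1\ge 1/q_0=\kappa+\kappa^2+\cdots,\qquad b-1\ge 1/t_0=\tau+\tau^2+\cdots.\tag{3.1}$$

In this notation, Slavin assumes that some $p_1$ satisfies

$$\begin{aligned}
&\text{(a) } N<\kappa^2p_1, &&\text{(b) } \|P_0\|<p_1,\\
&\text{(c) } bp_1<\kappa^4(1-\kappa^2)-\kappa m_1,\qquad &&\text{(d) } ap_1<\tau^4(1-\kappa^2)-\tau m_1,\\
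&\text{(e) } bp_1<\kappa^2,
\end{aligned}$$

and that $\alpha(b^2+m_1^2)<1$, $\alpha(a^2+l_1^2)<1$ and $0<\alpha<\frac12$. The thesis also makes a simplifying assumption that orders the two factors, which we will not need. Its conclusion is that $V-W_kH_k\to0$ at a linear rate.

Our rate is expressed through

$$\gamma_1=\kappa^2+\kappa^4,\qquad \gamma_2=\tau^2+\tau^4,\qquad \gamma=\min(\gamma_1,\gamma_2),\qquad \Gamma=\max(\gamma_1,\gamma_2).$$

## 3.2 The Iteration in Block Form

The iteration (1.1) commutes with orthogonal changes of basis in $\mathbb R^m$ and $\mathbb R^n$. In bases of singular vectors of $V$, we have

$$V=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad W=\begin{pmatrix}X\\L\end{pmatrix},\qquad H=\begin{pmatrix}Y&M\end{pmatrix},\qquad V-WH=\begin{pmatrix}P&-XM\\-LY&-LM\end{pmatrix}.\tag{3.2}$$

Here $\Sigma,X,Y$ are $r\times r$ and $P=\Sigma-XY$. Up to blocks of zeros, $X$ and $Y$ are $W^*R$ and $SH^*$, and $L,M,P$ are the matrices of Section 3.1.

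We omit the index $k$ and mark the next iterate by $+$. Substituting (3.2) into (1.1) gives

$$\begin{aligned}
X_+&=X+\alpha F, & F&=PY^T-XMM^T, & L_+&=L(I-\alpha HH^T),\\
Y_+&=Y+\alpha G, & G&=X^TP-L^TLY, & M_+&=(I-\alpha W^TW)M.
\end{aligned}\tag{3.3}$$

Expanding $\Sigma-X_+Y_+$ gives the exact identity

$$P_+=\tfrac12(I-2\alpha XX^T)P+\tfrac12P(I-2\alpha Y^TY)+\alpha X(MM^T+L^TL)Y-\alpha^2FG.\tag{3.4}$$

# 4 Analytic Results

## 4.1 Gradient Descent with a Zero-Loss Solution

**Theorem 1.** *In the setting of Section 3.1, let $0<\alpha\le1/\max(a,b)^2$, and suppose that $p>0$ satisfies*

$$\max(\|P_0\|,N)\le p,\tag{H1}$$

$$b(p+N)\le\kappa^4,\qquad a(p+N)\le\tau^4.\tag{H2}$$

*Then $0<\alpha\gamma\le\frac12$, and the iterates (1.1) satisfy*

$$\|V-W_kH_k\|\le(3p+am_1+bl_1)(1-\alpha\gamma)^k\qquad\text{for all }k\ge0.$$

This contains Slavin's theorem. Take $p=p_1$. Conditions (a) and (b) give (H1) and $p+N<(1+\kappa^2)p$. Since $(1+\kappa^2)(1-\kappa^2)<1$, conditions (c) and (d) then give (H2). Slavin's conditions on $\alpha$ imply ours.

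*Proof.* We measure the error of an iterate by

$$\omega=\|L\|^2+\|M\|^2,\qquad \nu=\sqrt{ab}\,\omega,\qquad e=\max(\|P\|,\nu),$$

so that $\omega\le\nu\le e$. Put $\rho_1=\kappa^2/(1+\kappa^2)$ and $\rho_2=\tau^2/(1+\tau^2)$, and call an iterate *good* if

$$\|X-X_0\|\le\rho_1,\qquad \|Y-Y_0\|\le\rho_2,\qquad e\le p.$$

The initial point is good by (H1). Transposing the problem exchanges the two factors and preserves the hypotheses, so every estimate for $X$ has a counterpart for $Y$.

We first record two bounds on $\varepsilon=p+N$:

$$\varepsilon\le\gamma/6,\qquad \sqrt b\,\varepsilon\le\rho_1\gamma.\tag{4.1}$$

For the first, let $w=\min(\kappa,\tau)$. By (3.1) we have $a,b\ge1/(1-w)$, so (H2) gives $\varepsilon\le w^4(1-w)\le\frac4{27}w^2\le\gamma/6$. For the second, we have $\sqrt b\,\varepsilon\le\kappa^4=\rho_1\gamma_1$. Multiplying the two inequalities in (H2) also gives $\sqrt b\,\varepsilon\le\kappa^2\tau^2/\sqrt a\le\rho_1\gamma_2$, because $a\ge(1+\kappa^2)^2$ by (3.1).

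**Step 1: at a good iterate, $L$ and $M$ contract.** Since $\rho_1\le\min(\kappa^2,\frac12)$, Weyl's inequality and (3.1) place the singular values of $X$ in $[\kappa+\kappa^3,\,a-\frac12]$. Also $\gamma_1\le a-1$, so $\|X\|^2+\gamma_1\le a^2-\frac34$, while $\|L\|^2\le\varepsilon\le\frac13$.

Hence the eigenvalues of both $\alpha XX^T$ and $\alpha W^TW=\alpha(X^TX+L^TL)$ lie in $[\alpha\gamma_1,1-\alpha\gamma_1]$. Likewise, those of $\alpha Y^TY$ and $\alpha HH^T$ lie in $[\alpha\gamma_2,1-\alpha\gamma_2]$, and $\|H\|\le b$. In particular $\alpha\Gamma\le\frac12$. By (3.3), both $\|L\|$ and $\|M\|$ are multiplied by at most $1-\alpha\gamma$, so

$$\boxed{\ \omega_+\le\left(1-\tfrac32\alpha\gamma\right)\omega.\ }\tag{4.2}$$

**Step 2: at a good iterate, $e$ does not increase.** We show that

$$\boxed{\ e_+\le e-\alpha\Gamma(e-\nu).\ }\tag{4.3}$$

By (3.3), both $\|F\|$ and $\|G\|$ are at most $2\max(a,b)\,e$. Thus (4.1) gives

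$$\alpha^2\|FG\|\le4\alpha e^2\le\tfrac23\alpha\gamma e.\tag{4.4}$$

Fix unit vectors $x,y$, and define the contractions $\xi,\zeta$ in these directions by

$$|(I-2\alpha XX^T)x|=1-2\xi,\qquad |(I-2\alpha Y^TY)y|=1-2\zeta.$$

By Step 1, their sum $\theta=\xi+\zeta$ is at least $\alpha(\gamma+\Gamma)$. Squaring the definition of $\xi$ gives

$$1-4\xi\le|(I-2\alpha XX^T)x|^2\le1-4\alpha|X^Tx|^2\left(1-\alpha\|X\|^2\right).$$

Here $1-\alpha\|X\|^2\ge1-(a-\frac12)^2/a^2\ge3/(4a)$. Therefore $\alpha|X^Tx|^2\le\frac43a\xi$, and likewise $\alpha|Yy|^2\le\frac43b\zeta$. It follows that

$$\alpha\,x^TX(MM^T+L^TL)Yy\le\tfrac43\sqrt{ab\,\xi\zeta}\;\omega\le\tfrac23\theta\nu.\tag{4.5}$$

Inserting (4.4) and (4.5) into (3.4), we obtain

$$\begin{aligned}
x^TP_+y&\le(1-\theta)e+\tfrac23\theta\nu+\tfrac23\alpha\gamma e\\
&=e-\left(\theta-\tfrac23\alpha\gamma\right)(e-\nu)-\tfrac13(\theta-2\alpha\gamma)\nu\\
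&\le e-\alpha\Gamma(e-\nu).
\end{aligned}$$

The last expression does not depend on $x$ or $y$, so it bounds $\|P_+\|$. It is also at least $\nu$, and $\nu\ge\nu_+$ by (4.2). This proves (4.3).

**Step 3: every iterate is good.** Suppose that iterates $0,\dots,k$ are good. Then $e_{k+1}\le p$ by (4.3). Telescoping (4.3) and (4.2) gives

$$\alpha\sum_{j\le k}(e_j-\nu_j)\le\frac p\Gamma,\qquad \alpha\sum_{j\le k}\omega_j\le\frac{2N}{3ab\gamma}.\tag{4.6}$$

Since $a,b\ge1$, (3.3) gives, at each good iterate,

$$\|F\|\le\left(b-\tfrac12\right)e+a\omega\le b(e-\nu)+a\sqrt b\left(b+\tfrac12\right)\omega\le b(e-\nu)+\tfrac32ab^{3/2}\omega.$$

Using $b\varepsilon\le\kappa^4\le\rho_1\Gamma$ and (4.1), we conclude that

$$\|X_{k+1}-X_0\|\le\alpha\sum_{j\le k}\|F_j\|\le\frac{bp}\Gamma+\frac{\sqrt b\,N}\gamma\le\rho_1\frac{p+N}\varepsilon=\rho_1.$$

By symmetry $\|Y_{k+1}-Y_0\|\le\rho_2$, so iterate $k+1$ is good.

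**Step 4: the rate.** Since $\Gamma\ge\gamma$, inequalities (4.2) and (4.3) give

$$e_++2\nu_+\le(1-\alpha\gamma)(e+2\nu).$$

Hence $\|P_k\|\le3p(1-\alpha\gamma)^k$. By (3.2),

$$\|V-WH\|\le\|P\|+\|XM\|+\|LH\|\le\|P\|+a\|M\|+b\|L\|,$$

and Step 1 gives the same rate for $\|M\|$ and $\|L\|$. ∎

### Discussion of Theorem 1

The proof recovers the singular value bounds sought in [9]: those of $W^*R_k$ stay in $[\kappa,a]$, and those of $S_kH^*$ stay in $[\tau,b]$. No recursion for a pseudoinverse is needed. By (4.6) the steps of $X_k$ and $Y_k$ are summable, so the factors themselves converge to a solution.

We now justify the remark on Chatterjee's criterion [2]. It asks for a Frobenius ball of some radius $R$ about the initial point such that

$$4f(W_0,H_0)<R^2\inf\frac{\|\nabla f\|_F^2}{f},$$

where the infimum is over the points of the ball with $f>0$.

Take $m=n=r$, $W_0=H_0=I$ and $V=(1+\eta)I$ with $\eta=0.02$. Conditions (a)–(e) hold for every $r$, with $p_1=0.021$. The ratio above equals $4$ at the initial point, so the criterion requires $R^2>r\eta^2/2$. However, $W=H=\sqrt{1+\eta}\,\operatorname{diag}(1,\dots,1,0)$ is a critical point with positive loss, at squared distance

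$$2+2(r-1)\left(\sqrt{1+\eta}-1\right)^2.$$

Since $\sqrt{1+\eta}-1<\eta/2$, this is less than $r\eta^2/2$ for large $r$. The infimum is then zero, and the criterion fails.

## 4.2 Gradient Descent: Extending to Non-Zero Loss

**Theorem 2.** *Let $V=W^*H^*+\Delta$, where $W^{*T}\Delta=0$ and $\Delta H^{*T}=0$, and otherwise keep the setting of Section 3.1. Suppose that $\delta=\|\Delta\|<\gamma$ and $0<\alpha\le1/\max(a,b)^2$. Assume (H1), and assume (H2) with $N$ replaced by $N'=\gamma N/(\gamma-\delta)$. Then*

$$\|W^*H^*-W_kH_k\|\le\left(3p+(a+b)\sqrt{l_1^2+m_1^2}\right)\bigl(1-\alpha(\gamma-\delta)\bigr)^k.$$

*Proof.* In bases of singular vectors of $W^*H^*$, the matrix $\Delta$ occupies the lower right block of $V$. The only change to (3.3) and (3.4) is that $L_+$ gains the term $\alpha\Delta M^T$ and $M_+$ gains $\alpha L^T\Delta$. At a good iterate, the triangle inequality in $\mathbb R^2$ gives

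$$\sqrt{\omega_+}\le(1-\alpha\gamma+\alpha\delta)\sqrt\omega.$$

Thus (4.2) holds with $\gamma-\delta$ in place of $\gamma$. With $\varepsilon=p+N'$, both (4.1) and Step 2 are unchanged. Step 3 holds with $N'$ in place of $N$, and Step 4 holds with $\gamma-\delta$ in place of $\gamma$. ∎

### Discussion of Theorem 2

This is a variant of [9, Theorem 7], and we do not claim the threshold on $\delta$ stated there. Conditions (a)–(e) suffice unchanged when $\delta\le\kappa^2\gamma$, since then $p_1+N'<p_1/(1-\kappa^2)$. Every larger $\delta<\gamma$ is covered provided $l_1$ and $m_1$ are correspondingly smaller.

## 4.3 SGD: One Step in Expectation

Stochastic gradient descent (SGD), as defined in [9], replaces $V-WH$ in (1.1) by $(V-WH)uu^T$, where $u$ is a uniformly random coordinate vector of $\mathbb R^n$. The following identities are those of [9, Theorem 8], with the remainder made explicit.

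**Theorem 3.** *Let $V=W^*H^*$ as in Section 3.1, fix the current iterate, and put $\beta=\alpha/n$. As $\alpha\to0$, one SGD step satisfies*

$$\begin{aligned}
\mathbb E\|L_+\|_F^2&=\|L(I-\beta HH^T)\|_F^2+O(\alpha^2),\\
\mathbb E\|M_+\|_F^2&=\|(I-\beta W^TW)M\|_F^2+O(\alpha^2),\\
\mathbb E\|P_+\|_F^2&=\|(I-\beta XX^T)P(I-\beta Y^TY)+\beta X(MM^T+L^TL)Y\|_F^2+O(\alpha^2).
\end{aligned}$$

*Proof.* Each squared norm on the left is a polynomial in $\alpha$ whose first-order coefficient is linear in $uu^T$. Since $\mathbb E\,uu^T=I/n$, its expectation agrees to first order with its value after a gradient step of size $\beta$. Now apply (3.3) and (3.4). ∎

# 5 Conclusion

We proved Slavin's local convergence theorem for a rank-$r$ matrix, on its full region and for its full range of step-sizes, from the two inequalities (4.2) and (4.3). As in [9], the stochastic identities concern a single step and do not establish convergence of SGD. Natural next steps are to look for a supermartingale version of (4.3) and to incorporate the projection needed for nonnegative factorization.
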